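# MINIMIZATION OF A GENERIC INCREASING UPPER SEMICONTINUOUS CONCAVE FUNCTION, AND REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimization of bounded, upper semicontinuous, increasing concave functions on bounded closed convex subsets of an ordered Banach space. We construct such a set in $\ell_1$, and a ball of such functions in the uniform metric, no member of which attains its infimum. Thus complete regularity of the cone and the Radon–Nikodým property together do not ensure even the density of solvable problems. We then prove that a generic problem is solvable on every bounded closed convex subset of a Banach lattice if and only if the lattice is reflexive. The same criterion holds with quasiconcavity in place of concavity. An example shows that the lattice assumption cannot be omitted.

*Mathematics subject classification*: primary 49J27, 46B42; secondary 46B10, 90C26.

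*Keywords and phrases*: Increasing function, concave minimization, generic existence, Banach lattice, reflexivity.

## 1. Introduction

We are concerned with the problem

$$(P_f)\qquad\qquad \text{minimize } f(x)\quad\text{over } x\in K,$$

where $K$ is a bounded closed convex subset of an ordered Banach space $X$, and $f$ is increasing and concave or quasiconcave. Costs with economies of scale have this form. An individual problem may have no solution. We ask whether a *generic* one does, that is, whether the functions which attain their infimum contain a dense $G_\delta$ subset of the space of objective functions.

Rubinov and Zaslavski [11] studied this question for increasing lower semicontinuous functions. They assumed that the cone is normal and completely regular, the latter meaning:

**Property (A):** All norm-bounded decreasing sequences converge.

For several classes, including the convex and the quasiconvex increasing functions, they showed that a generic function has a greatest minimizer. Zaslavski [13] later obtained $\sigma$-porosity of the set of unsolvable problems.

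The upper semicontinuous increasing concave and quasiconcave functions appear in [11, Example 6.3], where the main theorem is transferred to them by the substitution $f(x)\mapsto -f(-x)$. This substitution exchanges minima and maxima, so it yields a theorem on the *maximization* of these functions. We determine how far the theorem extends to their *minimization*.

In the absence of an order, the natural hypothesis is the Radon–Nikodým property (RNP); see Phelps [9], Bourgain [2] and Stegall [12]. It implies that a generic bounded upper semicontinuous concave function on $K$ has a minimizer (Example 9.1). One might therefore expect the RNP together with (A) to suffice for increasing concave functions. The space $\ell_1$ has both properties.

We show that this expectation is wrong. On a suitable set $K\subset\ell_1$ there is a ball of bounded upper semicontinuous increasing concave functions, none of which has a minimizer. The construction works in every nonreflexive Banach lattice. On weakly compact convex sets we prove generic existence, with a *least* minimizer in place of a greatest one. For Banach lattices and these classes of functions, the exact condition is thus reflexivity.

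The classical link between reflexivity and attainment is James's theorem; Oikhberg and Tursi [8, Proposition 5.6] give a version for positive functionals on order continuous lattices. These results provide one function which does not attain its extremum, whereas we need an open set of them. By the Bishop–Phelps theorem there is no such open set in $X^*$.

The idea of the construction is as follows. The set $K$ has faces $K_0,K_1,K_2,\dots$, and our functions are large on $K_0$. After an arbitrarily small displacement, a point of $K_k$, $k\ge1$, dominates a proper convex combination of a point of $K_{k+1}$ and a point of $K_0$. Semicontinuity, monotonicity and concavity then force the infimum over $K_{k+1}$ below the infimum over $K_k$. The center of our ball is affine but discontinuous. In $\ell_1$ this discontinuity is unavoidable (Example 9.1).

## 2. Preliminaries

An ordered Banach space is a real Banach space $X$ with a closed convex cone $X_+$ such that $X_+\cap(-X_+)=\{0\}$. Neither normality nor (A) is assumed. The order is *trivial* if $X_+=\{0\}$, and the cone is *generating* if $X=X_+-X_+$. Products carry the product order. We write $X_+^*$ for the cone of positive continuous linear functionals.

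As in [11], we use the function

$$\lambda(v)=\inf\{\|u\|:u\ge v\}=\sup\{q(v):q\in X^*_+,\ \|q\|\le1\}. \tag{1}$$

The second equality is the Hahn–Banach formula for the distance from $v$ to $-X_+$. The function $\lambda$ is sublinear and $\lambda(v)\le\|v\|$.

The letter $K$ always denotes a nonempty bounded closed convex set. A subset $C\subset K$ is an *upper set* if $x\in C$, $y\in K$ and $y\ge x$ imply $y\in C$. A point $x\in K$ is *minimal* if no other $y\in K$ satisfies $y\le x$. A *slice* of $K$ determined by $p\in X^*$ is a set $\{x\in K:p(x)\le\alpha\}$ with $\alpha>\inf_Kp$.

Let $\mathscr M^{qcv}(K)$ be the set of bounded upper semicontinuous increasing quasiconcave functions on $K$. Equivalently, these are the bounded functions $f$ for which all sets $\{f\ge c\}$ are closed convex upper sets. Let $\mathscr M^{cv}(K)$ consist of its concave members. Both spaces are complete in the metric $\|f-g\|_\infty=\sup_K|f-g|$. An *$(f,\delta)$-solution* is a point $x\in K$ with $f(x)\le\inf_Kf+\delta$. We put $\inf\emptyset=+\infty$.

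We shall use the following known results.

**(F1)** A bounded set which is bounded away from zero and is not relatively weakly compact contains a basic sequence (Kadec and Pełczyński). Every infinite-dimensional Banach space contains a basic sequence. See [1, Chapter 1].

**(F2)** A nonreflexive Banach lattice has a closed sublattice which is lattice isomorphic to $\ell_1$ or to $c_0$ (Lozanovskii; see [5, Section 2.4]).

**(F3)** Every nonempty subset of a weakly compact set has nonempty relatively weakly open subsets of arbitrarily small diameter (see [6]).

**(F4)** If $x$ is an extreme point of a weakly compact convex set $K$ and $N$ is a weak neighborhood of $x$, then $x\in K\cap H\subset N$ for some open half-space $H$ (Choquet's lemma; see [4]).

**(F5)** If $X$ has the RNP, then the functionals which determine slices of $K$ of arbitrarily small diameter are dense in $X^*$ [9].

The next assertion is a form of the known fact that a nonreflexive cone contains a copy of the positive cone of $\ell_1$ (see [3]).

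**PROPOSITION 2.1.** *Let $Y$ be an ordered Banach space in which $B_+=\{u\ge0:\|u\|\le1\}$ is not weakly compact. Then $B_+$ contains a basic sequence $(u_j)$ with the following property: if $c^m\in\ell_1$, $c^m\ge0$, and the vectors $\sum_jc^m(j)u_j$ converge in $Y$ as $m\to\infty$, then $(c^m)$ converges in $\ell_1$.*

PROOF. Take $u^{**}\notin Y$ in the weak$^*$ closure of $B_+$ in $Y^{**}$, and $\psi\in Y^*$ with $u^{**}(\psi)>1$. The set $\{u\in B_+:\psi(u)>1\}$ is not relatively weakly compact. By (F1) and rescaling, there is a basic sequence $(u_j)$ in $B_+$ with $\psi(u_j)=1$.

Let $\sum_jc^m(j)u_j\to y$. Then $y=\sum_jc(j)u_j$, where $c(j)=\lim_mc^m(j)\ge0$. Applying $\psi$ gives $\sum_jc(j)=\psi(y)=\lim_m\|c^m\|$. In $\ell_1$, coordinatewise convergence together with convergence of the norms implies norm convergence. □

## 3. The main results

Our principal result is the following counterexample.

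**THEOREM 3.1.** *Let $Y$ be an ordered Banach space in which $\{u\ge0:\|u\|\le1\}$ is not weakly compact. Let $Z$ be an infinite-dimensional Banach space with the trivial order. Then there are a bounded closed convex set $K\subset Y\times Z$ and an affine function $f_0\in\mathscr M^{cv}(K)$, with values in $[-1,0]$, such that:*

(1) *no $f\in\mathscr M^{cv}(K)$ with $\|f-f_0\|_\infty<1/2$ attains its infimum;*

(2) *in the ball $\{f\in\mathscr M^{qcv}(K):\|f-f_0\|_\infty<1/2\}$, the functions which attain their infimum form a set of the first category.*

*Such $K$ and $f_0$ also exist in every nonreflexive Banach lattice, in particular in $\ell_1$.*

**REMARK 3.1.** The radius in (1) is the largest possible, since the constant $-1/2$ attains its infimum. The set in (2) is necessarily dense in the ball: for $f\in\mathscr M^{qcv}(K)$ and $\gamma>0$, the function $\max(f,\inf_Kf+\gamma)$ belongs to $\mathscr M^{qcv}(K)$ and has a minimizer.

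For the positive result we consider closed sets $\mathscr M\subset\mathscr M^{qcv}(K)$ with the following property.

**Property (M′):** If $f\in\mathscr M$, $p\in X_+^*$ and $c\in\mathbb R$, then $\min(f,p+c)\in\mathscr M$.

The spaces $\mathscr M^{cv}(K)$ and $\mathscr M^{qcv}(K)$ have this property, and so do their subsets of continuous functions.

**THEOREM 3.2.** *Let $K$ be a weakly compact convex subset of an ordered Banach space, and let $\mathscr M\subset\mathscr M^{qcv}(K)$ be a closed set with property* (M′). *Then for a generic $h\in\mathscr M$ there is $y^h\in K$ such that:*

(1) *$y^h$ minimizes $h$ on $K$;*

(2) *every minimizer $x$ of $h$ satisfies $x\ge y^h$;*

(3) *for every $\varepsilon>0$ there is $\delta>0$ such that, whenever $h'\in\mathscr M$, $\|h'-h\|_\infty<\delta$ and $x$ is an $(h',\delta)$-solution, we have $x\ge y^h-u$ for some $u$ with $\|u\|<\varepsilon$;*

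(4) *if $K$ is separable, then $y^h$ is the only minimizer.*

These two theorems lead to an exact criterion.

**THEOREM 3.3.** *Let $X$ be a Banach lattice, or let $X=Y\times\ell_2$, where $Y$ is an ordered Banach space with a generating cone. The following are equivalent:*

(a) *$X$ is reflexive;*

(b) *for every bounded closed convex $K\subset X$, the functions which attain their infimum are dense in $\mathscr M^{cv}(K)$;*

(c) *for every such $K$, a generic function in $\mathscr M^{cv}(K)$ attains its infimum;*

(d) *for every such $K$, a generic function in $\mathscr M^{qcv}(K)$ attains its infimum.*

In Section 8 we show that the factor $\ell_2$ cannot be omitted.

## 4. Construction of the set $K$

Let $Y$ and $Z$ be as in Theorem 3.1. Denote by $\Omega$ the set of sequences $\omega=(a_k,b_k,r_k)_{k\ge1}$, with $a_k,b_k\in\ell_1$ and $r_k\in\mathbb R$, such that

$$0\le a_k\le b_k,\qquad 0\le r_k\le\|a_k\|\le\|b_k\|\le r_{k-1}\qquad(k\ge1), \tag{2}$$

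where $r_0=1$. The norm of $\ell_1$ is additive on the positive cone, so $\Omega$ is convex. It contains $0$. Put $\pi_k=1-2^{-k}$ for $k\ge0$, and define affine functions on $\Omega$ by

$$\sigma_k=r_k-\|a_{k+1}\|,\qquad \tau_k=\pi_kr_k-\pi_{k-1}\|a_k\|\qquad(k\ge1).$$

By (2),

$$|\tau_k|\le1,\qquad 0\le\sigma_k\le\|a_k\|-\|a_{k+1}\|,\qquad\sum_k\sigma_k\le1. \tag{3}$$

It may help to think of a unit mass passing through successive levels. The mass entering level $k$ is distributed as $a_k$, within a capacity $b_k$. The amount $r_k$ survives, and the amount $\sigma_k$ comes to rest at this level.

Relabel the sequence from Proposition 2.1 as $(u_{k,i})_{k,i\ge1}$, and label a normalized basic sequence in $Z$ as $(w_{k,i})_{k\ge1,\,i\ge0}$. Define $J:\Omega\to Y\times Z$ by

$$J\omega=\Big(-\sum_{k,i\ge1}2^{-k}a_k(i)u_{k,i},\ \ \sum_{k\ge1}2^{-k}\tau_kw_{k,0}+\sum_{k,i\ge1}2^{-k-i}b_k(i)w_{k,i}\Big).$$

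The series converge absolutely. The map $J$ is affine, its range is bounded, and $J0=0$. The vector $J\omega$ determines all $a_k$, $b_k$ and $\tau_k$, and hence all $r_k$. So $J$ is injective. Put $K=J\Omega$.

**LEMMA 4.1.** *The set $K$ is closed. Moreover, $J\omega^m\to J\omega$ if and only if, for each $k$,*

$$a_k^m\to a_k\ \text{in norm},\qquad b_k^m\to b_k\ \text{coordinatewise},\qquad r_k^m\to r_k. \tag{4}$$

PROOF. Condition (4) implies $J\omega^m\to J\omega$ by dominated convergence.

Suppose that $(J\omega^m)$ converges in $Y\times Z$. By Proposition 2.1, each sequence $(a_k^m)_m$ converges in norm. The coordinate functionals of $(w_{k,i})$ show that $b_k^m(i)$ and $\tau_k(\omega^m)$ converge. Hence $r_k^m$ converges too. The limits satisfy (2), the inequality $\|b_k\|\le r_{k-1}$ following from Fatou's lemma. Thus (4) holds for some $\omega\in\Omega$, and the limit of $(J\omega^m)$ is $J\omega$. As $J$ is injective, both assertions follow. □

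From now on we identify $\Omega$ with $K$. The order has two properties which follow at once from the definition of $J$.

**(O1)** Comparable points of $K$ have the same $b_k$ and $\tau_k$ for all $k$.

**(O2)** If $\omega$ and $\omega'$ have the same $b_k$ and $\tau_k$, and $a_k'\ge a_k$, for all $k$, then $\omega'\le\omega$.

For $n\ge1$ define

$$D_n=\pi_{n-1}\big(\|b_n\|-\|a_n\|\big)+\sum_{k\ge n}\pi_k\sigma_k. \tag{5}$$

In particular, $D_1=\sum_{k\ge1}\pi_k\sigma_k$.

**LEMMA 4.2.** *Each $D_n$ is an affine lower semicontinuous function from $K$ to $[0,1]$ which takes equal values at comparable points. For every $\omega\in K$ we have $D_n(\omega)\to0$ as $n\to\infty$.*

PROOF. By Lemma 4.1, the functions $\|a_n\|$ and $\sigma_k$ are continuous and $\|b_n\|$ is lower semicontinuous. The terms of (5) are nonnegative and affine. So $D_n$ is affine and lower semicontinuous.

By (2), the sequences $\|a_k\|$ and $\|b_k\|$ decrease to a common limit $L=L(\omega)$. From (3) we obtain $0\le D_n\le\|b_n\|-L$. Hence $D_n\le1$ and $D_n\to0$ pointwise. Finally,

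$$\sum_{k=n}^N\pi_k\sigma_k=\pi_{n-1}\|a_n\|+\sum_{k=n}^N\tau_k-\pi_N\|a_{N+1}\|.$$

Letting $N\to\infty$ gives

$$D_n=\pi_{n-1}\|b_n\|+\sum_{k\ge n}\tau_k-\lim_k\|b_k\|.$$

The right side depends only on the $b_k$ and $\tau_k$, so (O1) applies. □

Define

$$K_0=\{\omega\in K:\sigma_k(\omega)=0\text{ for all }k\},\qquad K_k=\{\omega\in K:\sigma_k(\omega)=1\}\quad(k\ge1).$$

These sets are nonempty. For $k\ge1$, a point belongs to $K_k$ exactly when

- $a_j=b_j$ and $\|a_j\|=r_j=1$ for $j\le k$;
- $a_{k+1}=0$ and $r_{k+1}=0$;
- all triples with index greater than $k+1$ vanish.

Consequently,

$$D_1=0\ \text{ on }K_0,\qquad D_n=\pi_k\ \text{ on }K_k\quad(k\ge n). \tag{6}$$

**LEMMA 4.3.** *If $\omega\in K$ and $\sigma=\sigma_k(\omega)\in(0,1)$, then $\omega=\sigma\omega'+(1-\sigma)\omega''$ with $\omega'\in K_k$ and $\omega''\in K$. Moreover, $K$ is the closed convex hull of $\bigcup_{k\ge0}K_k$.*

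PROOF. For $j\le k$ we have $\|a_j\|\ge r_j\ge r_k\ge\sigma$. Define $\omega'$ by

$$a_j'=b_j'=\frac{a_j}{\|a_j\|},\quad r_j'=1\quad(j\le k),\qquad b_{k+1}'=\frac{b_{k+1}-a_{k+1}}{\sigma},$$

with all other entries zero. Since $\|b_{k+1}\|-\|a_{k+1}\|\le\sigma$, we have $\omega'\in K_k$.

We check that $\omega-\sigma\omega'$ satisfies (2) with $r_0$ replaced by $1-\sigma$.

- For $j\le k$, the new $a_j$ and $r_j$ are nonnegative and $b_j-a_j$ is unchanged. Each of $r_j$, $\|a_j\|$, $\|b_j\|$ and $r_{j-1}$ decreases by $\sigma$.
- The triple with index $k+1$ becomes $(a_{k+1},a_{k+1},r_{k+1})$, and $\|a_{k+1}\|=r_k-\sigma$.
- Later triples do not change.

Therefore $\omega''=(\omega-\sigma\omega')/(1-\sigma)$ belongs to $K$.

Note that $\sigma_k(\omega'')=0$, and that $\sigma_j(\omega'')=0$ whenever $\sigma_j(\omega)=0$. By induction, every point at which only finitely many $\sigma_j$ are nonzero lies in the convex hull of $\bigcup_{k\ge0}K_k$. Such points are dense: replace all triples of $\omega$ with index greater than $N$ by zero, and apply Lemma 4.1. □

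## 5. Proof of Theorem 3.1

It is convenient to change signs and maximize $d=-f$. For a bounded function $d$ on $K$, put $m_k(d)=\sup_{K_k}d$ for $k\ge0$.

**PROPOSITION 5.1.** *Let $d$ be a bounded lower semicontinuous convex decreasing function on $K$ with $m_0(d)<\sup_Kd$. Then $d$ does not attain its supremum, and $m_k(d)\to\sup_Kd$.*

PROOF. Write $m_k=m_k(d)$ and $M=\sup_Kd$. For $k\ge1$ put $\rho_k=\pi_k/\pi_{k+1}\in(0,1)$. We first prove that

$$m_k\le\rho_km_{k+1}+(1-\rho_k)m_0\qquad(k\ge1). \tag{7}$$

Let $\omega\in K_k$. Its triple with index $k+1$ is $(0,b_{k+1},0)$. With $e_i$ the unit vectors of $\ell_1$, put

$$c_i=b_{k+1}+(1-\|b_{k+1}\|)e_i.$$

Then $c_i\ge0$ and $\|c_i\|=1$. Replace this triple by $(0,c_i,0)$ to obtain a point $\omega_i$. For $t\in[0,1]$, replace it by $(c_i,c_i,t)$ to obtain a point $\omega_{i,t}$. All these points belong to $K$, and $\omega_i\to\omega$ by Lemma 4.1. Also,

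$$\omega_{i,1}\in K_{k+1},\qquad\omega_{i,0}\in K_0,\qquad\omega_{i,t}=t\omega_{i,1}+(1-t)\omega_{i,0}.$$

Now $\tau_{k+1}(\omega_{i,\rho_k})=\pi_{k+1}\rho_k-\pi_k=0=\tau_{k+1}(\omega_i)$. The other $\tau_j$, and all the $b_j$, also agree at these two points. By (O2), $\omega_{i,\rho_k}\le\omega_i$. Hence

$$d(\omega_i)\le d(\omega_{i,\rho_k})\le\rho_km_{k+1}+(1-\rho_k)m_0.$$

Lower semicontinuity gives the same bound for $d(\omega)$. This proves (7).

Since $m_0<M$, it follows from (7) that $m_k<M$ for all $k$. So no $K_k$ contains a maximizer. If $\omega$ lies in none of the sets $K_k$, then $\sigma=\sigma_k(\omega)\in(0,1)$ for some $k$, and Lemma 4.3 gives

$$d(\omega)\le\sigma m_k+(1-\sigma)M<M.$$

Thus the supremum is not attained.

The set $\{d\le\sup_km_k\}$ is closed and convex and contains every $K_k$. By Lemma 4.3 it equals $K$, so $M=\sup_km_k$. By (7), $m_{k+1}-m_0\ge(m_k-m_0)/\rho_k$. Hence $(m_k)$ is nondecreasing from the first index at which $m_k>m_0$, and $m_k\to M$. □

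PROOF (of Theorem 3.1). Put $f_0=-D_1$. By Lemma 4.2 it is affine, belongs to $\mathscr M^{cv}(K)$ and has values in $[-1,0]$. By (6), $\sup_KD_1=1$.

(1) Let $f\in\mathscr M^{cv}(K)$, $d=-f$ and $\eta=\|d-D_1\|_\infty<1/2$. Then

$$m_0(d)\le\eta<1-\eta\le\sup_Kd,$$

and Proposition 5.1 applies.

(2) Let $\mathscr B$ be the set of functions $d$ with $-d\in\mathscr M^{qcv}(K)$ and $\|d-D_1\|_\infty<1/2$. Consider its open subsets

$$\mathscr G_n=\Big\{d\in\mathscr B:\ \sup_{\{D_n\le1/2\}}d<\sup_Kd\Big\}.$$

A maximizer $\omega$ of a function in $\bigcap_n\mathscr G_n$ would satisfy $D_n(\omega)>1/2$ for all $n$, contrary to Lemma 4.2. It therefore suffices to show that each $\mathscr G_n$ is dense in $\mathscr B$.

Fix $n$ and $d\in\mathscr B$. Put $\eta=\|d-D_1\|_\infty$ and $M=\sup_Kd$, and take any $c$ with $\eta<c<M$. Then $C=\{d\le c\}$ is a closed convex upper set different from $K$. It contains $\{D_1\le c-\eta\}$, and in particular it contains $0$ and $K_0$. Define

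$$\mu(\omega)=\inf\{t\ge1:\omega/t\in C\}\qquad(\omega\in K).$$

For $t\ge1$ we have $\omega/t\in K$ and $D_1(\omega/t)\le1/t$, so $\mu$ is bounded. It is convex, being the maximum of $1$ and the Minkowski functional of $C$. For $t\ge1$, the set

$$\{\mu\le t\}=\{\omega\in K:\omega/t\in C\}$$

is a closed upper set. Hence $\mu$ is lower semicontinuous and decreasing. It equals $1$ exactly on $C$. Writing $\mu^*=\sup_K\mu$, we thus have $m_0(\mu)=1<\mu^*$.

By Proposition 5.1, $m_k(\mu)\to\mu^*$. Together with (6) this gives $\sup_K(\mu+D_n)=\mu^*+1$. Put $\theta=\min(\mu^*-1,\,1/2)$ and

$$W=\{\omega\in K:\mu(\omega)+D_n(\omega)>\mu^*+1-\theta\}.$$

Then $W$ is nonempty and $K\setminus W$ is a closed convex upper set. On $W$ we have $D_n>1/2$. On $W$ we also have $\mu>1$, that is, $d>c$.

Define $g=2M-c$ on $W$ and $g=d$ on $K\setminus W$. Each set $\{g\le s\}$ is either $K$ or $\{d\le s\}\setminus W$, so $-g\in\mathscr M^{qcv}(K)$. Furthermore,

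$$\|g-d\|_\infty\le2(M-c),\qquad\sup_{\{D_n\le1/2\}}g\le M<\sup_Kg.$$

Taking $c$ close to $M$, we obtain members of $\mathscr G_n$ arbitrarily close to $d$. This proves (2).

Finally, let $X$ be a nonreflexive Banach lattice. By (F2), it contains a closed sublattice isomorphic to $E$, where $E=\ell_1$ or $E=c_0$. The lattice $E$ is isomorphic to $E\times E\times E$. The closed subspace $\{(y,z,-z):y,z\in E\}$ of this product is order isomorphic to $Y\times Z$, where $Y$ is $E$ with its usual order and $Z$ is $E$ with the trivial order. These spaces satisfy the hypotheses of the theorem. The function classes depend only on the affine structure, topology and order of $K$, so the example transfers to $X$. □

## 6. Perturbations determined by slices

We turn to the positive results. The argument follows the usual category scheme for generic existence (compare [11]), with a perturbation which lowers the function on a slice.

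Call a slice of $K$ *positive* if it is determined by a positive functional. Call it *admissible* if it is positive or consists of minimal points of $K$.

**PROPOSITION 6.1.** *For each $n\ge1$, let $\mathscr S_n$ be a family of slices of $K$ such that every closed convex upper set $C\ne K$ is disjoint from some member of $\mathscr S_n$. Assume one of the following:*

(i) *all these slices are positive, and $\mathscr M\subset\mathscr M^{qcv}(K)$ is closed and has property* (M′);

(ii) *all these slices are admissible, and $\mathscr M$ is $\mathscr M^{cv}(K)$ or $\mathscr M^{qcv}(K)$.*

*Then for a generic $h\in\mathscr M$ there are slices $S_n\in\mathscr S_n$ such that:*

(a) *the set of minimizers of $h$ is $\bigcap_nS_n$;*

(b) *for each $n$, we have $S_j\subset S_n$ for all large $j$;*

(c) *for each $n$ there is $\delta>0$ such that $S_n$ contains all $(h',\delta)$-solutions whenever $\|h'-h\|_\infty<\delta$.*

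PROOF. Let $\mathscr H_n$ be the set of $h\in\mathscr M$ for which some $S\in\mathscr S_n$ satisfies

$$\sup_Sh<\inf_Kh+\frac1n,\qquad\inf_{K\setminus S}h>\inf_Kh. \tag{8}$$

This set is open. To see that it is dense, take $f\in\mathscr M$ and $0<\gamma<1/(2n)$. Choose $S=\{x\in K:p(x)\le\alpha\}\in\mathscr S_n$ disjoint from $\{f\ge\inf_Kf+\gamma\}$, with $p\in X_+^*$ if $S$ is positive. Put

$$g=\min\Big(f,\ \inf_Kf-\gamma+s\big(p-\inf_Kp\big)\Big),$$

where $s>0$ is so large that $g=f$ on $K\setminus S$.

If $p$ is positive, then $g\in\mathscr M$ by (M′). Otherwise we are in case (ii) and $S$ consists of minimal points. If $x,y\in K$ are distinct and $x\le y$, then $y\notin S$, so $g(x)\le f(x)\le f(y)=g(y)$. Thus $g$ is increasing. Boundedness, upper semicontinuity, concavity and quasiconcavity are all preserved by taking the minimum with a continuous affine function. So again $g\in\mathscr M$.

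We have $\inf_Kg=\inf_Kf-\gamma$, and on $S$,

$$\inf_Kf-\gamma\le g\le f<\inf_Kf+\gamma.$$

It follows that $\|g-f\|_\infty\le2\gamma$ and that $g$ satisfies (8). Hence $\mathscr H_n$ is dense.

Let $h\in\bigcap_n\mathscr H_n$, and choose $S_n$ satisfying (8). Assertion (a) is immediate. Put $\kappa_n=\inf_{K\setminus S_n}h-\inf_Kh>0$. Then (b) holds for $1/j<\kappa_n$, and (c) holds for $3\delta<\kappa_n$. □

## 7. Proofs of Theorems 3.2 and 3.3

A weakly compact convex set need not have positive slices of small diameter (see Example 9.2). It does have positive slices which are small from one side. For reflexive spaces this is closely related to generic differentiability of convex functions on sets without interior, as studied by Rainwater [10] and Noll [7]. We give a direct proof. Its first step is the usual Krein–Milman argument adapted to the order; compare [8].

**LEMMA 7.1.** *Let $K$ be weakly compact, let $C\ne K$ be a closed convex upper set, let $F\subset X^*$ be finite and let $\varepsilon>0$. Then there are a positive slice $S$ disjoint from $C$ and a point $x\in S$ such that*

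$$\lambda(x-y)\le\varepsilon,\qquad|\varphi(y-y')|\le\varepsilon\qquad(y,y'\in S,\ \varphi\in F).$$

PROOF. Let $E$ be the set of points of $K$ which are both extreme and minimal. We claim that every $p\in X_+^*$ attains its minimum over $K$ at a point of $E$.

Consider the nonempty closed faces $G$ of $K$ with $K\cap(G-X_+)=G$. The set of minimizers of $p$ is such a face. By weak compactness and Zorn's lemma, it contains one, $G_0$, which is minimal under inclusion. For $q\in X_+^*$, the minimizers of $q$ on $G_0$ form a face of the same kind, so $q$ is constant on $G_0$. Positive functionals separate points, because $X_+$ is closed and $X_+\cap(-X_+)=\{0\}$. Hence $G_0$ is a single point, which lies in $E$. This proves the claim.

We shall use the following separation fact twice. If $Q\subset K$ is closed and convex, then $Q+X_+$ is closed, since $Q$ is weakly compact. So for $z\notin Q+X_+$ there is $p\in X_+^*$ with $p(z)<\inf_Qp$. If $Q$ is empty, we take $p=0$.

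A point of $K\setminus C$ does not belong to $C+X_+$. Separation and the claim show that $E\setminus C\ne\emptyset$. By (F3), there are $x_0\in E\setminus C$ and a weakly open neighborhood $N$ of $x_0$ such that $(E\setminus C)\cap N$ has diameter at most $\varepsilon/2$. Shrinking $N$, we may assume that $N\cap C=\emptyset$ and that each $\varphi\in F$ has oscillation at most $\varepsilon$ on $N$. In particular, $\operatorname{diam}(E\cap N)\le\varepsilon/2$.

By (F4), choose an open half-space $H$ with $x_0\in K\cap H\subset N$. Since $x_0$ is minimal, it is not in $(K\setminus H)+X_+$. Separating again, we obtain $p\in X_+^*$ and $\beta>p(x_0)$ with

$$\{y\in K:p(y)<\beta\}\subset N. \tag{9}$$

Let $x\in E$ minimize $p$ on $K$. Then $x\in N$. Choose $s>0$ with $s\operatorname{diam}K<\beta-p(x)$.

Let $q\in X_+^*$ and $\|q\|\le1$, and let $z\in E$ minimize $p+sq$ on $K$. Then $p(z)\le p(x)+sq(x-z)<\beta$. By (9), $z\in E\cap N$, so $\|z-x\|\le\varepsilon/2$. For each $y\in K$ we get

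$$p(y)+sq(y)\ge p(z)+sq(z)\ge p(x)+sq(x)-\frac{s\varepsilon}2.$$

Rearranging and taking the supremum over $q$, we obtain from (1) that

$$\lambda(x-y)\le\frac\varepsilon2+\frac{p(y)-p(x)}s\qquad(y\in K).$$

Choose $t$ with $0<t<\min(s\varepsilon/2,\ \beta-p(x))$. The slice $S=\{y\in K:p(y)\le p(x)+t\}$ lies in $N$ and has the required properties. □

PROOF (of Theorem 3.2). If $K$ is separable, choose functionals $\varphi_1,\varphi_2,\dots\in X^*$ which separate its points. Otherwise put $\varphi_j=0$. Let $\mathscr S_n$ consist of the positive slices $S$ such that

- $\varphi_1,\dots,\varphi_n$ have oscillation at most $1/n$ on $S$;
- some $x\in S$ satisfies $\lambda(x-y)\le1/n$ for all $y\in S$.

By Lemma 7.1, Proposition 6.1 applies. Take a generic $h$, its slices $S_n$, and corresponding points $x_n\in S_n$.

Let $y^h$ be a weak cluster point of $(x_n)$. Each $S_n$ is weakly closed and contains $x_j$ for all large $j$. Hence $y^h\in\bigcap_nS_n$, which proves (1). If $K$ is separable, this intersection has only one point, which proves (4).

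Let $\varepsilon>0$. By Mazur's theorem there are a finite set $I$ of integers greater than $2/\varepsilon$ and a convex combination $z$ of the points $x_j$, $j\in I$, with $\|y^h-z\|<\varepsilon/2$. Choose $n$ such that $S_n\subset S_j$ for all $j\in I$. For $x\in S_n$, sublinearity gives

$$\lambda(y^h-x)\le\|y^h-z\|+\max_{j\in I}\lambda(x_j-x)<\varepsilon.$$

Together with Proposition 6.1(c), this proves (3). For a minimizer $x$ of $h$ the estimate holds with every $\varepsilon>0$. So $\lambda(y^h-x)=0$, and (2) follows because $X_+$ is closed. □

PROOF (of Theorem 3.3). In a reflexive space every $K$ is weakly compact, so (a) implies (c) and (d) by Theorem 3.2. Clearly (c) implies (b).

Suppose that $X$ is not reflexive. If $X$ is a lattice, it contains a set $K$ as in Theorem 3.1. Otherwise $X=Y\times\ell_2$ with $Y$ nonreflexive. Let $B_+=\{u\in Y_+:\|u\|\le1\}$. As the cone is generating, $Y=\bigcup_nn(B_+-B_+)$. If $B_+$ were weakly compact, Baire's theorem would give a weakly compact ball in $Y$, which is impossible. Moreover, $\ell_2$ contains the trivially ordered closed subspace of vectors $(z_1,-z_1,z_2,-z_2,\dots)$. Thus Theorem 3.1 again provides a set $K\subset X$.

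In both cases, Theorem 3.1(1) contradicts (b), and Theorem 3.1(2) contradicts (d) by Baire's theorem. □

## 8. A nonreflexive space with generic existence

The conclusion of Theorem 3.3 does not hold for all normal generating cones. In fact, it fails for a different order on $\ell_1$.

Let $V$ be $\ell_1$ with an equivalent locally uniformly rotund norm, which exists by Kadec's theorem (see [4]). This means that $\|v\|=1$, $\|v_n\|\le1$ and $\|v+v_n\|\to2$ imply $v_n\to v$. Put

$$X=\mathbb R\times V,\qquad X_+=\{(t,v):t\ge\|v\|\}.$$

The space $X$ is isomorphic to $\ell_1$, so it is nonreflexive and has the RNP. The cone is normal. It has interior points and is therefore generating. The dual cone $X_+^*=\{(s,\varphi):s\ge\|\varphi\|\}$ is the closure of its interior.

**THEOREM 8.1.** *For every bounded closed convex subset $K$ of this space, a generic function in $\mathscr M^{cv}(K)$, and a generic function in $\mathscr M^{qcv}(K)$, has a unique minimizer to which every minimizing sequence converges.*

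PROOF. Let $\mathscr S_n$ be the family of admissible slices of diameter at most $1/n$. It suffices to verify the hypothesis of Proposition 6.1. Indeed, a minimizing sequence of a generic function then lies eventually in each $S_n$. It is therefore Cauchy, and its limit is the only point of $\bigcap_nS_n$.

Let $C\ne K$ be a closed convex upper set. Suppose first that $K$ is not contained in the closure of $C+X_+$. Then $\inf_Kp<\inf_Cp$ for some $p\in X_+^*$. This inequality persists under small changes of $p$. We may move $p$ into the interior of $X_+^*$ and then apply (F5). We obtain positive slices of arbitrarily small diameter which are disjoint from $C$.

Suppose now that $K$ is contained in the closure of $C+X_+$. We claim that every $x\in K\setminus C$ is minimal. Assume that $y\in K$, $y\le x$ and $y\ne x$.

The convex set $C+X_+$ has interior points and does not contain $x$. So there is a nonzero $p\in X^*$ with $p(x)\le\inf p(C+X_+)$. This functional is positive, and we may normalize it as $p=(1,\varphi)$ with $\|\varphi\|\le1$. Since $y$ lies in the closure of $C+X_+$,

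$$\inf_Cp\le p(y)\le p(x)\le\inf_Cp.$$

Write $x-y=t(1,v)$ with $t>0$ and $\|v\|\le1$. Then $p(x-y)=0$ gives $\varphi(v)=-1$, and hence $\|v\|=1$.

Choose $c_n\in C$, $t_n\ge0$ and $\|v_n\|\le1$ with $c_n+t_n(1,v_n)\to x$. The sequence $(t_n)$ is bounded, so we may assume that it converges. Since $p(c_n)\ge p(x)$, we have $t_n(1+\varphi(v_n))\to0$. If $t_n\to0$, then $t_n(1,v_n)\to0$. Otherwise $\varphi(v_n)\to-1$, so $\|v+v_n\|\to2$ and $v_n\to v$. In either case $t_n(1,v_n)$ converges to an element of $X_+$. Thus $c_n$ converges to some $c\in C$ with $c\le x$. As $C$ is an upper set, $x\in C$. This contradiction proves the claim.

Now separate a point of $K\setminus C$ from $C$ by a functional in $X^*$, and apply (F5). We obtain slices of arbitrarily small diameter disjoint from $C$. By the claim, they are admissible. □

## 9. Examples

The first example shows that both monotonicity and discontinuity are needed for the counterexample in $\ell_1$.

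**EXAMPLE 9.1.** Let $X$ have the RNP and the trivial order. Every slice is then admissible. By (F5) and Proposition 6.1, as in the preceding proof, a generic bounded upper semicontinuous concave function on $K$ has a unique minimizer. The same holds for quasiconcave functions. In particular, the set $K\subset\ell_1$ of Theorem 3.1 ceases to be a counterexample if the functions are not required to be increasing.

Now give $\ell_1$ its usual order, and let $f\in\mathscr M^{cv}(K)$ be continuous. Stegall's principle [12] states that, in a space with the RNP, a bounded lower semicontinuous function on $K$ attains its infimum after the addition of a suitable, arbitrarily small, continuous linear functional. Apply it to $f+\gamma\psi$, where $\gamma>0$ and $\psi(x)=\sum_ix(i)$. We obtain $\varphi$ with $\|\varphi\|<\gamma$ such that $f+\gamma\psi+\varphi$ has a minimizer. The functional $\gamma\psi+\varphi$ is positive, so this function belongs to $\mathscr M^{cv}(K)$. Hence, in $\ell_1$, an open set of unsolvable problems contains no continuous function.

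The second example shows that the conclusions of Theorem 3.2 cannot be replaced by those of [11, Theorem 3.1], even in Hilbert space.

**EXAMPLE 9.2.** Let $\Gamma$ be infinite, let $K=\{x\in\ell_2(\Gamma):x\ge0,\ \|x\|\le1\}$, and take any $h\in\mathscr M^{qcv}(K)$. Then $0$ is a minimizer. For $t>0$, the set $\{h\ge h(0)+t\}$ is weakly closed and does not contain $0$. It therefore contains only finitely many unit vectors $e_i$.

Thus every sequence of distinct unit vectors $e_{i_n}$ is minimizing. For every $y\in K$,

$$\lambda(e_{i_n}-y)\ge1-y(i_n)\to1.$$

So for no $h$ can the inequality in Theorem 3.2(3) be replaced by $x\le y^h+u$, or by $\|x-y^h\|<\varepsilon$.

If $\Gamma$ is uncountable, all but countably many $e_i$ minimize $h$. In that case no function in $\mathscr M^{qcv}(K)$ has a greatest minimizer, and separability cannot be dropped from Theorem 3.2(4).
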